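# Probabilistic Local Updates in Distributed Nonsmooth Optimization: Exact Minimax Rates on Complete Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines the best linear rate of distributed first-order methods that make one local oracle call per iteration and communicate with probability $p$. The setting is a complete network with an even number of agents, unrestricted dimension, and problem data independent of the coin flips. For smooth strongly convex local losses with condition number $\kappa>1$ and a common nonsmooth term, we find the exact minimax mean-square rate for every $p$ and $\kappa$. The optimal centralized rate $(1-1/\sqrt\kappa)^2$ is attainable exactly when $p$ reaches an explicit threshold, which tends to $2/3$ as $\kappa\to\infty$. No fixed schedule that skips a positive fraction of the communications attains this rate. We also find the exact rate when the local updates are only assumed to be contractions, which is the property behind the linear convergence proof of FlexATC. In that class, the FlexATC threshold for skipping communication at no cost is optimal among all algorithms, constant included. The lower bounds come from hard instances built on a binary tree, and one algorithm attains both rates.

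## 1. Introduction

Suppose that $n$ agents want to solve

$$\min_{x\in\mathbb R^d}\ \frac1n\sum_{i=1}^n f_i(x)+r(x). \tag{1}$$

Each private loss $f_i$ is $L$-smooth and $\mu$-strongly convex, with $\kappa=L/\mu>1$. The public term $r$ is convex and may be nonsmooth. Under *probabilistic local updates*, every agent evaluates one gradient per iteration, and a shared coin triggers communication with probability $p$.

ProxSkip [2] showed that this mechanism accelerates communication. It was later extended to composite problems over networks [3] and to variational inequalities [4]. Guo, Shi, Xu and Cao [1] unified many such methods in the framework FlexATC. Their mean-square rate is best on a complete network with stepsize $2/(L+\mu)$, where it equals

$$\max\{q^2,\ 1-p^2\},\qquad q\triangleq\frac{\kappa-1}{\kappa+1}. \tag{2}$$

Hence $p$ can be lowered to $p_c\triangleq\sqrt{1-q^2}$ without losing the rate of the centralized proximal gradient method. We ask whether another algorithm can skip more, and what the best rate is for a given $p$.

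The communication lower bounds of [5, 6] show that $p_c$ has the right order, but they do not determine the threshold. Exact rates are known in two extreme cases. For $p=1$, the triple momentum method [7] and its proximal version [9] have the rate $(1-1/\sqrt\kappa)^2$, which matches the lower bound of Drori and Taylor [8]. With exact local proximal solves, Peaceman–Rachford splitting contracts distances by $(\sqrt\kappa-1)/(\sqrt\kappa+1)$ per round [10, 11]. In related work, [12] computes the worst case of DIGing with periodic local updates numerically, and [13] gives exact complexities for centralized fixed-point problems. To our knowledge, the minimax rate was not known for any $0<p<1$.

The contributions, in the setting of Section 2.1, are as follows.

- **Convex losses.** Theorem 1 gives the exact rate for (1). It has three regimes, separated by thresholds that tend to $1/4$ and $2/3$. In the middle regime, the rate is strictly worse than both the gradient limit and the communication limit.
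- **Contractive updates.** Theorem 2 gives the exact rate when the local updates are arbitrary $q$-contractions. The rate $q^2$ is attainable if and only if $p\ge p_c$. Improving the threshold of [1] therefore requires more than contraction.
- **Need for randomness.** Theorem 3 shows that, for convex losses, a fixed schedule that skips a positive fraction of the communications loses the optimal centralized rate.

**Table 1.** Mean-square rates on a complete network, with $s=1/\sqrt\kappa$.

| Method | Class | Best rate | Range of $p$ giving it | Optimal for all $p$? |
|---|---|---|---|---|
| FlexATC [1] | convex or contractive | $q^2$ | $p\ge p_c$ | bound (2) is not |
| Prox-TMM [9] | convex | $(1-s)^2$ | $p=1$ | covers only $p=1$ |
| Theorem 1 | convex | $(1-s)^2$ | iff $p\ge\frac{(1+s)(2-s)}{3-s}$ | yes |
| Theorem 2 | contractive | $q^2$ | iff $p\ge p_c$ | yes |

Section 2 gives the model and the algorithm. Section 3 contains the proofs, Section 4 evaluates the rates, and Section 5 concludes.

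*Notations:* The norm $\|\cdot\|$ is Euclidean, and $t_+=\max\{t,0\}$. We write $A\asymp B$ if $cB\le A\le CB$ for positive constants that depend only on $\kappa$ and $p$. Throughout,

$$s=\frac1{\sqrt\kappa},\qquad \gamma=\frac{1-s}{1+s},\qquad \chi=1-s^2,\qquad \eta=\frac{s^2}{\chi}=\frac{\mu}{L-\mu}.$$

These satisfy $q=\chi/(1+s^2)$, $1-p_c=q\gamma$ and $1+p_c=q/\gamma$.

## 2. Framework

### 2.1 Problem and network settings

Agent $i$ holds a map $G_i:\mathbb R^d\to\mathbb R^d$, and $r$ is proper, closed and convex. The goal is the point $x^\star$ with $0\in\frac1n\sum_iG_i(x^\star)+\partial r(x^\star)$. We consider two classes.

**Assumption 1 (convex class).** $G_i=\nabla f_i$, where $f_i$ is $L$-smooth and $\mu$-strongly convex.

**Assumption 2 (contractive class).** With $\alpha=2/(L+\mu)$, each map $x\mapsto x-\alpha G_i(x)$ is $q$-Lipschitz.

Assumption 1 implies Assumption 2, and in both classes $x^\star$ exists and is unique. The proof of [1, Theorem 2] uses convexity and smoothness only to obtain this contraction, so (2) also holds under Assumption 2.

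An *algorithm* is specified in every dimension. It knows $\mu,L,r,p$, the horizon $K$, a shared random seed, and all the coins $\theta_0,\dots,\theta_{K-1}$. The coins are independent, with $\mathrm{Prob}(\theta_k=1)=p\in(0,1]$. Iteration $k$ has two steps.

1. Each agent chooses a point $x$ as a measurable function of what it knows. It receives $G_i(x)$, and also $f_i(x)$ under Assumption 1.
2. If $\theta_k=1$, the agents share everything they know.

After $K$ iterations, agent 1 outputs $\hat x$. No span condition is imposed. Taking the initial guess to be $0$, the minimax risk is

$$\mathcal R_K\triangleq\inf_{\text{algorithms}}\ \sup_{d,\ \text{instances with }x^\star\ne0}\ \frac{\mathbb E\|\hat x-x^\star\|^2}{\|x^\star\|^2}.$$

As in [1], the instance is fixed before the coins are drawn. Step 2 can simulate any gossip scheme, so our lower bounds hold on every network. Our upper bounds need an exact average of one vector per agent at each communication.

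Dividing $G_i$ and $r$ by $\sqrt{\mu L}$ does not change $x^\star$. We therefore assume $\mu=s$ and $L=1/s$.

### 2.2 Algorithm description

We first define the two rates. Let

$$H(\zeta,X)\triangleq\zeta+\chi\Big(X+\frac1{\zeta X}\Big)-3-s^2 .$$

For $\zeta\in[(1-s)^2,1-s]$, the function $H(\zeta,\cdot)$ is strictly increasing on $[\frac1{1-s},\infty)$, and

$$H\Big(\zeta,\frac1{1-s}\Big)=\frac{(\zeta-(1-s)^2)(\zeta-1-s)}{\zeta}\le0,\qquad H\Big(\zeta,\frac1\gamma\Big)=\frac{(\zeta-1+s)^2}{\zeta}\ge0 .$$

It thus has exactly one zero $X(\zeta)\in[\frac1{1-s},\frac1\gamma]$. This zero is the larger root of a quadratic, and it is continuous in $\zeta$. The function $P(\zeta)\triangleq(1-\zeta)X(\zeta)/(X(\zeta)-\gamma)$ has the endpoint values

$$p_1\triangleq P(1-s)=\frac{(1+s)^2}{4}\quad<\quad p_2\triangleq P\big((1-s)^2\big)=\frac{(1+s)(2-s)}{3-s}<1 .$$

Define

$$\zeta_{\rm cvx}(p)\triangleq\begin{cases}1-p(1-\gamma^2), & p\le p_1,\\ \text{the solution }\zeta\text{ of }P(\zeta)=p, & p_1<p<p_2,\\ (1-s)^2, & p\ge p_2,\end{cases} \tag{3}$$

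$$\zeta_{\rm ctr}(p)\triangleq\begin{cases}\dfrac{(1-p)^2(1+p_c)}{1+p_c-2p}, & p\le p_c,\\ q^2, & p\ge p_c.\end{cases} \tag{4}$$

The solution in (3) exists by continuity. The proof of Theorem 1 applies to any solution, so the solution is unique.

The algorithm has three parameters $(\zeta,\bar p,\tau)$:

- Under Assumption 1, take $\zeta=\zeta_{\rm cvx}(p)$, $\bar p=\min\{p,p_2\}$ and $\tau=\min\{\zeta,1-s\}$.
- Under Assumption 2, take $\zeta=\zeta_{\rm ctr}(p)$, $\bar p=\min\{p,p_c\}$ and $\tau=0$.

From these, compute

$$X=\frac{\gamma\bar p}{\zeta-1+\bar p},\quad \nu=\frac s{1-\tau},\quad c_a=\frac{(1-\zeta)(1-\nu)}{(1+s)(\zeta X-\gamma)},\quad c_b=\frac{(1-\zeta)(1+\nu)}{(1+s)(1-\gamma\zeta X)} . \tag{5}$$

Let $U_i(x)\triangleq x-sG_i(x)$ and $V_i(x)\triangleq G_i(x)-sx$, so that $U_i(x)+sV_i(x)=\chi x$.

**Algorithm 1.** Initialize $a_i=G_i(0)$, $b_i=-G_i(0)$, $u_i=U_i(0)$ and $\hat x=0$. In iteration $k$, agent $i$ performs the following steps.

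1. *Query.* Set
$$\hat u_i=\tfrac{(1-s)a_i+(1+s)b_i}2,\qquad \hat v_i=\tfrac{(1-s)a_i-(1+s)b_i}2,\qquad x_i=\tfrac{\tau u_i+(1-\tau)\hat u_i+s\hat v_i}{\chi}.$$
2. *Adaptation.* With $\Delta_i=V_i(x_i)-\hat v_i$, update
$$a_i\leftarrow a_i-c_a\Delta_i,\qquad b_i\leftarrow b_i-c_b\Delta_i,\qquad u_i\leftarrow U_i(x_i).$$
3. *Combination, only if $\theta_k=1$.* Update
$$\hat x\leftarrow\mathrm{prox}_r\Big(\frac1n\sum_jb_j\Big),\qquad a_i\leftarrow a_i+\frac{\bar p}{p}(2\hat x-b_i-a_i).$$

The first query is $x_i=0$, so the initialization needs no extra oracle call.

### 2.3 Relation to existing algorithms

The combination step is the Peaceman–Rachford reflection used in FedSplit [11], with relaxation. The local proximal solve of that method is replaced here by one oracle call. The analysis of the adaptation step uses the same two interpolation inequalities as the analyses of the triple momentum method and ITEM [7, 14]. As in [1, 2], the Lyapunov function decreases only in expectation over the coin.

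Our convex hard instance has two extreme cases. One is a version of the Drori–Taylor chain [8], and the other is an alternating chain in the manner of Arjevani and Shamir [5]. Hiding a chain by a random rotation is standard [15]. The new ingredient is a tree in which every node has two children: one is revealed by an oracle call, while the other also needs a communication.

## 3. Main theoretical results

We begin with three lemmas that serve both classes. The first analyzes Algorithm 1.

**Lemma 1.** *Suppose that Assumption 1 holds, or that Assumption 2 holds and $\tau=0$. Let $0<\bar p\le p$, $\bar p<1$, $0\le\tau\le\zeta<1$ and $\gamma<X\le1/\gamma$. If*

$$\frac{1-\zeta}{1-\tau}(1-s-\tau)^2+\chi\Big(\zeta X+\frac1X\Big)\le(1+s)^2\zeta+(1-s)^2, \tag{6}$$

*then $\mathbb E\|\hat x-x^\star\|^2\le C\zeta^K\|x^\star\|^2$ after $K$ iterations, where $C$ depends only on $\kappa,p,\zeta,\bar p,\tau$.*

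*Proof:* We omit the index $i$ when treating one agent. Put $a^\star=x^\star+G(x^\star)$, $b^\star=x^\star-G(x^\star)$, $u^\star=U(x^\star)$ and $v^\star=V(x^\star)$.

**The oracle inequality.** Under Assumption 1, $F=f-\frac s2\|\cdot\|^2$ is convex and $(\chi/s)$-smooth, with gradient $V$. By [16, Theorem 2.1.5],

$$F(x)\ge F(y)+\langle V(y),x-y\rangle+\tfrac{s}{2\chi}\|V(x)-V(y)\|^2 .$$

For $\phi=\chi F-\frac s2\|V\|^2$, this reads

$$\phi(x)\ge\phi(y)+\langle V(y),U(x)-U(y)\rangle. \tag{7}$$

Hence $D(x)\triangleq\phi(x)-\phi(x^\star)-\langle v^\star,U(x)-u^\star\rangle$ satisfies

$$0\le D(x)\le\langle U(x)-u^\star,V(x)-v^\star\rangle .$$

Let $x$ be the current query and $x^-$ the previous one, with $x^-=0$ initially. The query rule gives

$$\tilde u\triangleq\frac{U(x)-\tau U(x^-)}{1-\tau}=\hat u-\nu\Delta .$$

Apply (7) to the pairs $(x^-,x)$ and $(x^\star,x)$, with weights $\tau$ and $1-\tau$. This gives

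$$D(x)-\tau D(x^-)\le(1-\tau)\langle\tilde u-u^\star,V(x)-v^\star\rangle. \tag{8}$$

Expanding the square shows that Assumption 2 is equivalent to $\langle U(x)-U(y),V(x)-V(y)\rangle\ge0$ for all $x,y$. In that class, (8) therefore holds with $\tau=0$ and $D\equiv0$.

Set $\tilde a=a+\frac{1-\nu}{1-s}\Delta$ and $\tilde b=b-\frac{1+\nu}{1+s}\Delta$. Then $\tilde u+V(x)=(1-s)\tilde a$ and $\tilde u-V(x)=(1+s)\tilde b$, and the same relations hold for the starred quantities. The inner product in (8) thus equals

$$\tfrac{(1+s)^2}4\big(\gamma^2\|\tilde a-a^\star\|^2-\|\tilde b-b^\star\|^2\big).$$

Let $c=\frac{4(1-\zeta)\tau}{(1+s)^2(1-\tau)\zeta}$. Since $\tau\le\zeta$ and $D\ge0$, we obtain

$$cD(x)-\zeta cD(x^-)\le(1-\zeta)\big(\gamma^2\|\tilde a-a^\star\|^2-\|\tilde b-b^\star\|^2\big). \tag{9}$$

**Adaptation.** Define

$$\lambda=\zeta\gamma(X-\gamma),\quad \lambda'=\gamma(\zeta X-\gamma),\quad \beta=\zeta(1-\gamma X),\quad \beta'=1-\gamma\zeta X .$$

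By (5),

$$\zeta X-\gamma=(1-\bar p)(X-\gamma)>0. \tag{10}$$

So $\lambda'=\lambda-\gamma^2(1-\zeta)>0$ and $\beta'=\beta+1-\zeta>0$. The adapted values $a',b'$ satisfy

$$\lambda'a'=\lambda a-\gamma^2(1-\zeta)\tilde a,\qquad \beta'b'=\beta b+(1-\zeta)\tilde b .$$

Expanding these two affine combinations gives

$$\begin{aligned}\lambda'\|a'-a^\star\|^2+\beta'\|b'-b^\star\|^2={}&\lambda\|a-a^\star\|^2+\beta\|b-b^\star\|^2\\&-(1-\zeta)\big(\gamma^2\|\tilde a-a^\star\|^2-\|\tilde b-b^\star\|^2\big)\\&+\frac{(1-\zeta)\|\Delta\|^2}{(1+s)^2\lambda'\beta'}\Big[(\lambda\beta'-\beta\lambda')(1-\nu)^2-4\nu\beta\lambda'\Big].\end{aligned}$$

Here

$$\lambda\beta'-\beta\lambda'=\frac{4s(1-\zeta)\zeta\gamma X}{(1+s)^2},\qquad \beta\lambda'=\frac{\zeta\gamma X}{(1+s)^2}\Big[(1+s)^2\zeta+(1-s)^2-\chi\Big(\zeta X+\frac1X\Big)\Big].$$

Since $s(1-\nu)^2/\nu=(1-s-\tau)^2/(1-\tau)$, condition (6) says that the coefficient of $\|\Delta\|^2$ is nonpositive.

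Let $\mathcal A,\mathcal B,\mathcal D$ be the agent averages of $\|a_i-a_i^\star\|^2$, $\|b_i-b_i^\star\|^2$ and $D_i$ at the latest query. Define

$$\Phi\triangleq\gamma(X-\gamma)\mathcal A+(1-\gamma X)\mathcal B+c\mathcal D .$$

Adding (9), with primes denoting values after adaptation, yields

$$\lambda'\mathcal A'+\beta'\mathcal B'+c\mathcal D'\le\zeta\Phi^k. \tag{11}$$

**Combination.** We have $x^\star=\mathrm{prox}_r(\frac1n\sum_ib_i^\star)$ and $a_i^\star=2x^\star-b_i^\star$. When $\theta_k=1$, firm nonexpansiveness of the proximal map gives

$$\|\hat x-x^\star\|^2\le\Big\langle\hat x-x^\star,\frac1n\sum_i(b_i'-b_i^\star)\Big\rangle .$$

Therefore $\|\hat x-x^\star\|^2\le\mathcal B'$ and $\frac1n\sum_i\|2\hat x-b_i'-a_i^\star\|^2\le\mathcal B'$. By convexity, averaging over $\theta_k$ gives

$$\mathbb E_{\theta_k}\mathcal A^{k+1}\le(1-\bar p)\mathcal A'+\bar p\mathcal B' .$$

By (10), $\mathbb E_{\theta_k}\Phi^{k+1}$ is then at most the left side of (11). Hence $\mathbb E\Phi^k\le\zeta^k\Phi^0$, and

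$$\mathbb E\|\hat x^{k+1}-x^\star\|^2\le(1-p)\,\mathbb E\|\hat x^k-x^\star\|^2+\frac p{\beta'}\zeta^{k+1}\Phi^0 .$$

Each $G_i$ is $L$-Lipschitz, so $\Phi^0$ is at most a constant times $\|x^\star\|^2$. Also $X>0$ gives $\zeta>1-\bar p\ge1-p$. Unrolling the last recursion proves the lemma. $\square$

We next set up the lower bounds. Let $\mathcal T$ be the tree of words over $\{1,2\}$ of length at most $N$, with root $\varnothing$. Each word $w$ carries a plane with orthonormal basis $e_{w,1},e_{w,2}$, and these planes are mutually orthogonal. Given numbers $y_w\ge0$, let $S$ reflect the plane of each $w$ in the line through $(1,\sqrt{y_w})$. Let $\xi\neq0$ be a vector whose component $\xi_w$ lies on this line for every $w$, so that $S\xi=\xi$.

Call a set $J\subseteq\mathcal T\times\{1,2\}$ *regular* if

$$(w,2)\in J\Rightarrow(w,1)\in J,\qquad (wj,1)\in J\Rightarrow(w,j)\in J .$$

Define

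$$J^+\triangleq J\cup\{(\varnothing,1)\}\cup\{(wj,1):(w,j)\in J,\ |w|<N\}.$$

Starting from the empty set $J_0$, let

$$J_{k+1}=\begin{cases}J_k^+, & \theta_k=0,\\ J_k^+\cup\{(w,2):(w,1)\in J_k^+\}, & \theta_k=1.\end{cases}$$

Every $J_k$ is regular. A word $w$ is *reached* at time $k$ if $(w,1)\in J_k$.

Suppose that each $\delta>0$ and each linear isometry $Q:\mathbb R^{\mathcal T\times\{1,2\}}\to\mathbb R^d$ is assigned a local oracle $\mathcal O_\delta[Q]$ from the class under study. We say that these oracles *hide* $\xi$ if the following two conditions hold.

- **(H1)** Give $\mathcal O_\delta[Q]$ to the odd agents and $\mathcal O_\delta[QS]$ to the even agents, and take $r=0$. Then $\|x^\star-Q\xi\|\to0$ as $\delta\to0$, uniformly in $d$ and $Q$.
- **(H2)** For each $\delta$ there is $\varepsilon>0$, independent of $d$, with the following property. For every regular $J$, the answer of $\mathcal O_\delta[Q]$ at $x$ equals a fixed measurable function of $x$ and $(Qe_\iota)_{\iota\in J^+}$, provided that $|\langle x,Qe_\iota\rangle|\le\varepsilon\|x\|$ for all $\iota\notin J$.

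**Lemma 2.** *Let $n$ be even, and suppose that oracles from the class hide $\xi$. Then, for any law of the coins,*

$$\mathcal R_K\ge\frac1{\|\xi\|^2}\ \mathbb E\sum_{w\text{ unreached at time }K}\|\xi_w\|^2. \tag{12}$$

*Proof:* Fix $\delta$ and an algorithm, and condition on the coins and the seed. Draw $Q$ uniformly. Put $Q_i=Q$ for odd $i$ and $Q_i=QS$ for even $i$. Each $Q_i$ is then uniform.

Consider an auxiliary run in which iteration $k$ is always answered by the function in (H2) with $J=J_k$. We claim that everything agent $i$ knows at time $k$ is a function of $(Q_ie_\iota)_{\iota\in J_k}$. An oracle call replaces $J_k$ by $J_k^+$. After a communication, $J_{k+1}$ consists of whole planes. Since $S$ preserves each plane, the columns of any one agent on these planes determine those of all the others. The claim follows by induction.

Given these columns, every other column $Q_ie_\iota$ is uniform on the unit sphere of a subspace of dimension at least $d-2|\mathcal T|$. By Markov's inequality, the query $x$ of agent $i$ satisfies

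$$\mathrm{Prob}\big(|\langle x,Q_ie_\iota\rangle|>\varepsilon\|x\|\big)\le\frac1{\varepsilon^2(d-2|\mathcal T|)} .$$

A union bound shows that the true and auxiliary runs coincide with probability tending to one as $d\to\infty$.

Split $\xi=\xi'+\xi''$ into its reached and unreached parts. In the auxiliary run, $\hat x-Q\xi'$ depends only on the restriction of $Q$ to the reached planes. By the same estimate, its normalized inner product with $Q\xi''$ tends to zero in probability. Hence

$$\liminf_{d\to\infty}\mathbb E\|\hat x-Q\xi\|^2\ge\mathbb E\|\xi''\|^2,$$

where the expectation now includes the coins and the seed. Since $Q$ is independent of both, some fixed $Q$ is at least as hard as the average. Letting $\delta\to0$ and using (H1) gives (12). $\square$

**Lemma 3.** *Let $N=K$, and let the coins be independent with parameter $p$. Let $c_1,c_2\ge0$ and $\zeta\in(1-p,1)$ depend only on $\kappa,p$ and satisfy*

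$$\frac{c_1}\zeta+\frac{p\,c_2}{\zeta-1+p}=1. \tag{13}$$

*Define $\pi_\varnothing=1$ and $\pi_{wj}=c_j\pi_w$. If $\|\xi_w\|^2\asymp\pi_w$ for all $w$, then the right side of (12) is at least $c\,\zeta^K$ for some $c=c(\kappa,p)>0$.*

*Proof:* Put $\Omega=p/(\zeta-1+p)$, so that $\Omega\ge1/\zeta$. Then (13) gives $c_1+c_2\le\zeta$. Hence $\sum_w\pi_w\le1/(1-\zeta)$ and $\|\xi\|^2\asymp1$.

At time $k\le K$, consider the unreached words that are the root or have a reached parent. Call such a word $w$ *open* if $(w,1)\in J_k^+$, and *waiting* otherwise. Let $O_k$ and $W_k$ be the total $\pi$-weights of the open and waiting words. Thus $O_0=1$ and $W_0=0$.

Iteration $k<K$ reaches every open word $w$, which has length at most $k$, and opens its child $w1$. The child $w2$ and all waiting words become open exactly when $\theta_k=1$. Therefore

$$O_{k+1}=c_1O_k+\theta_k(W_k+c_2O_k),\qquad W_{k+1}=(1-\theta_k)(W_k+c_2O_k).$$

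We have $p+(1-p)\Omega=\zeta\Omega$, and (13) reads $c_1+\zeta\Omega c_2=\zeta$. It follows that

$$\mathbb E[O_{k+1}+\Omega W_{k+1}]=\zeta\,\mathbb E[O_k+\Omega W_k].$$

So $\mathbb E[O_K+W_K]\ge\zeta^K/\Omega$. $\square$

### 3.1 Exact rate for convex losses

**Theorem 1.** *In the model of Section 2.1, under Assumption 1 and for even $n$,*

$$\mathcal R_K\asymp\zeta_{\rm cvx}(p)^K\qquad\text{for all }K\ge1 .$$

*Algorithm 1 attains the upper bound for every $n$ and $r$. The lower bound holds already for $r=0$.*

*Proof:* **Upper bound.** If $p\le p_1$, then $X=1/\gamma$ and $\tau=1-s$, and (6) holds with equality. If $p>p_1$, then $P(\zeta)=\bar p$, so $X=X(\zeta)$ and $\tau=\zeta$. The two sides of (6) then differ by $\zeta H(\zeta,X)=0$. In both cases Lemma 1 applies.

**The instance.** Give each word parameters $h_w\in[0,1]$ and $\ell_w\ge\eta$, with $(h_w,\ell_w)=(0,\eta)$ at the leaves. Put

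$$g_w=h_w+\ell_w,\qquad h_{w,1}=h_w,\qquad h_{w,2}=\frac s{1+s},\qquad y_w=\frac{\ell_w-\eta}{h_{w,2}+\eta}.$$

Define $\pi_\varnothing=1$ and $\pi_{wj}=c_j(w)\pi_w$, where

$$c_1(w)=\frac{h_w(1-h_w)}{g_w(1+\ell_w)},\qquad c_2(w)=\frac{\gamma(\ell_w-\eta)}{g_w(1+\ell_w)}. \tag{14}$$

Set

$$\xi_w=\Big(\frac{\pi_w}{g_w(1+\ell_w)}\Big)^{1/2}(1,\sqrt{y_w}).$$

Since $h_{w,2}(1-h_{w,2})/(h_{w,2}+\eta)=\gamma$, every edge of the tree satisfies

$$h_{w,j}(1-h_{w,j})\xi_{w,j}^2=\pi_{wj}=g_{wj}(1+\ell_{wj})\xi_{wj,1}^2. \tag{15}$$

Define the vectors

$$m_\varnothing=-g_\varnothing\xi_{\varnothing,1}e_{\varnothing,1},\qquad m_{wj}=h_{w,j}\xi_{w,j}e_{w,j}-g_{wj}\xi_{wj,1}e_{wj,1},\qquad z^\star=\xi-\sum_wm_w .$$

Then $z^\star_{w,1}=(1+\ell_w)\xi_{w,1}$ and $z^\star_{w,2}=(1-h_{w,2})\xi_{w,2}$. With $R=\|z^\star\|+1$, let $\mathcal O_\delta[Q]$ be the first-order oracle of

$$f(x)=\frac\mu2\|x\|^2+(L-\mu)\min_{\|z\|\le R}\Big\{\sum_{w\in\mathcal T}\big(\langle m_w,Q^{\sf T}z-z^\star\rangle-\delta\big)_++\frac12\|x-z\|^2\Big\}. \tag{16}$$

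The minimum is a Moreau envelope. It is convex and $1$-smooth, with gradient $x-z$ at the minimizer $z$. So $f$ satisfies Assumption 1.

**Condition (H1).** Take $\delta=0$ and $x=Q\xi$. At $z=Qz^\star$, every term of the sum is at its kink, so $x-z=Q\sum_wm_w$ is a subgradient of the sum. This $z$ is therefore the minimizer, and

$$\nabla f(Q\xi)=(L-\mu)\,Q\Big(\eta\xi+\sum_wm_w\Big).$$

In the plane of $w$, the vector in parentheses equals

$$\xi_{w,1}\big(\eta-\ell_w,\ (\eta+h_{w,2})\sqrt{y_w}\big).$$

This is orthogonal to $(1,\sqrt{y_w})$, so $S$ changes its sign. Since $QS\xi=Q\xi$, the gradients of the odd and even agents cancel at $Q\xi$. Thus $x^\star=Q\xi$ when $\delta=0$.

A positive $\delta$ changes each loss by at most $(L-\mu)|\mathcal T|\delta$ at every point. By strong convexity, $x^\star$ moves by $O(\sqrt\delta)$, uniformly in $d$ and $Q$.

**Condition (H2).** Let $J$ be regular, and keep in (16) only the terms $v$ with $(v,1)\in J^+$. Their vectors $m_v$ are supported in $J^+$. The truncated function therefore depends only on $(Qe_\iota)_{\iota\in J^+}$.

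Let $z$ minimize the truncated problem. The optimality condition gives $\varrho\ge0$ and $t_v\in[0,1]$ with

$$(1+\varrho)z=x-Q\sum_{v\text{ kept}}t_vm_v .$$

Thus $\|x\|/(1+\varrho)\le R'\triangleq R+\sum_v\|m_v\|$, and

$$Q^{\sf T}z=\frac{Q^{\sf T}x}{1+\varrho}+z',\qquad z'\triangleq-\sum_{v\text{ kept}}\frac{t_v}{1+\varrho}m_v .$$

Consider an omitted term $wj$. Then $(wj,1)\notin J^+$, so $(w,j)\notin J$ and $z'_{wj,1}=0$. If $j=1$, the only kept vector that can involve $e_{w,1}$ is $m_w$, so $z'_{w,1}\le g_w\xi_{w,1}$. If $j=2$, then $z'_{w,2}=0$. In both cases,

$$z'_{w,j}-z^\star_{w,j}\le-(1-h_{w,j})\xi_{w,j}.$$

By (15), $\langle m_{wj},z'-z^\star\rangle\le-\pi_{wj}+\pi_{wj}=0$. The vector $m_{wj}$ is supported outside $J$. For $x$ as in (H2), it follows that

$$\langle m_{wj},Q^{\sf T}z-z^\star\rangle\le\sqrt2\,\varepsilon R'\|m_{wj}\| .$$

This is at most $\delta$ for a small $\varepsilon$ independent of $d$. All omitted terms are nonnegative and vanish at $z$. The full and truncated problems thus have the same minimizer and value, which proves (H2).

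**Choice of parameters.** For $\zeta\in[(1-s)^2,1-s]$ and $X=X(\zeta)$, take

$$h=\frac{2-\zeta(X+1)}{4-\zeta},\qquad \ell=\frac{2X-3+\zeta}{4-\zeta}. \tag{17}$$

Since $\zeta(X+1)\le(1-s)(1/\gamma+1)=2$, we have $h\in[0,1]$. The expression for $\ell$ increases in both $X$ and $\zeta$, and it equals $\eta$ at $(\zeta,X)=((1-s)^2,\frac1{1-s})$. Hence $\ell\ge\eta$.

These values solve $2h+\zeta\ell=1-\zeta$ and $h+2\ell=X-1$. Therefore

$$\begin{aligned}\frac{h(1-h)}\zeta+X(\ell-\eta)-(h+\ell)(1+\ell)&=\frac12\Big[\frac{(1-\zeta)h}{\zeta}+(X-1)\ell\Big]-\eta X\\&=\frac{X\,H(\zeta,X)}{\chi(4-\zeta)}=0 .\end{aligned}$$

By (14), this says

$$\frac{c_1}\zeta+\frac X\gamma c_2=1. \tag{18}$$

At the two ends of the interval, we have $\ell=\eta$ and $h=0$ respectively, and so

$$(c_1,c_2)=((1-s)^2,0)\quad\text{and}\quad(c_1,c_2)=(0,\gamma^2). \tag{19}$$

Now take $N=K$ and use the same parameters at all non-leaf words.

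- If $p_1<p<p_2$, use (17) with $\zeta=\zeta_{\rm cvx}(p)$. Then $X/\gamma=p/(\zeta-1+p)$, so (18) is (13).
- If $p\ge p_2$, use the first pair in (19).
- If $p\le p_1$, use the second pair in (19).

In the last two cases, substitution shows that (13) holds with $\zeta=\zeta_{\rm cvx}(p)$. In all cases $\|\xi_w\|^2\asymp\pi_w$. Lemmas 2 and 3 complete the proof. $\square$

Theorem 1 separates three cases.

- **Case 1: $p\le p_1$.** Only communication limits the rate. It equals $1-p+p\gamma^2$, the rate of Peaceman–Rachford splitting with exact local solves on the same coins.
- **Case 2: $p_1<p<p_2$.** Here $\zeta>(1-s)^2$ and $X(\zeta)<1/\gamma$, so
$$\zeta_{\rm cvx}(p)>\max\{(1-s)^2,\ 1-p+p\gamma^2\}.$$
Unlike the bound (2), the optimal rate is not the maximum of its computation limit and its communication limit.
- **Case 3: $p\ge p_2$.** Only the gradients limit the rate, and skipping communication costs nothing.

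### 3.2 Exact rate for contractive updates

**Theorem 2.** *In the model of Section 2.1, under Assumption 2 and for even $n$,*

$$\mathcal R_K\asymp\zeta_{\rm ctr}(p)^K\qquad\text{for all }K\ge1 .$$

*Algorithm 1 attains the upper bound for every $n$ and $r$, and the lower bound holds for $r=0$. In particular, the rate $q^2$ is attainable if and only if $p\ge p_c$.*

*Proof:* **Upper bound.** From (4) and (5),

$$qX=\frac{1+p_c-2\bar p}{1-\bar p}\in[1,1+p_c],\qquad \frac q{\zeta X}=\frac{1-p_c}{1-\bar p}.$$

Hence $\gamma<X\le1/\gamma$ and

$$X+\frac1{\zeta X}=\frac2q. \tag{20}$$

For $\tau=0$, this is (6) with equality, so Lemma 1 applies.

**The instance.** Take $N=K$ and $y_w=y\triangleq(qX-1)/p_c\ge0$ for all $w$. Put

$$c_1=\frac1{X^2},\qquad c_2=\frac{(1-\gamma^2)y}{X^2},\qquad \xi_w=\sqrt{\pi_w}\,(1,\sqrt y),$$

with $\pi_w$ as in Lemma 3. Define the affine map

$$T(z)=qXe_{\varnothing,1}+q\sum_w\Big[z_{w,1}e_{w1,1}+z_{w,2}\big(\gamma e_{w,2}+\sqrt{1-\gamma^2}\,e_{w2,1}\big)\Big],$$

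where basis vectors beyond depth $N$ are read as zero. Its linear part has orthogonal columns of norm at most $q$, so $T$ is $q$-Lipschitz.

Let $\Pi$ be the projection onto the ball of radius $\|\xi\|$ about the origin. Let $\sigma_\delta$ apply $t\mapsto(t-\delta)_+$ to each coordinate. Define $\mathcal O_\delta[Q]$ by

$$x-\alpha G(x)=Q\,T\big(\sigma_\delta(Q^{\sf T}\Pi x)\big). \tag{21}$$

This satisfies Assumption 2.

**Conditions (H1) and (H2).** In the plane of $w$, $T(\xi)$ equals $\sqrt{\pi_w}(qX,q\gamma\sqrt y)$. So $T(\xi)-\xi$ equals $p_c\sqrt{\pi_w}(y,-\sqrt y)$ there, and $S$ changes its sign. For $\delta=0$, the average of the agents' maps (21) therefore fixes $Q\xi$. A positive $\delta$ changes this $q$-contraction uniformly by $O(\delta)$, which gives (H1).

If $\varepsilon\|\xi\|\le\delta$ and $x$ is as in (H2), then $\sigma_\delta$ removes every coordinate outside $J$. The map $T$ sends vectors supported in $J$ to vectors supported in $J^+$. This gives (H2).

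**The rate.** Since $(1-\gamma^2)/\gamma=2p_c/q$, equation (20) gives

$$\frac{c_1}\zeta+\frac X\gamma c_2=\frac1X\Big[\frac1{\zeta X}+2X-\frac2q\Big]=1 .$$

For $p\le p_c$, this is (13). For $p>p_c$, we have $c_2=0$, so (13) holds as well. Lemmas 2 and 3 give the lower bound. Finally, for $p<p_c$,

$$\zeta_{\rm ctr}(p)-q^2=\frac{(1+p_c)(p_c-p)^2}{1+p_c-2p}>0 .\qquad\square$$

The prefactor in [1, Theorem 2] also involves the vectors $G_i(x^\star)$. This does not affect the comparison, because $\|G_i(x^\star)\|/\|x^\star\|$ is bounded independently of $K$ on the instances (21) with small $\delta$.

On a complete network, FlexATC therefore has the optimal linear rate in the contractive class for every $p\ge p_c$. Below this threshold, the bound $1-p^2$ is not optimal: as $p\to0$, the quantity $1-\zeta_{\rm ctr}(p)$ is of order $p$.

### 3.3 Communication complexity analysis

Convexity does allow a lower threshold. For $\kappa\ge16$ we have $q^2\ge1-s$, so Theorem 1 shows that the rate $q^2$ is attainable for (1) if and only if

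$$p\ \ge\ \frac{1-q^2}{1-\gamma^2}=\frac{1+p_c}2\,p_c .$$

The threshold of [1] can thus be lowered by exactly the factor $(1+p_c)/2$.

The optimal rate has a simple limit for large $\kappa$. In Case 2, write $\zeta=1-as$ and $X=1+bs$, where $a\in[1,2]$ and $b$ is bounded. Then $H=s^2(a^2-ab+b^2-3)+O(s^3)$ and $p=a/(b+2)+O(s)$. Solving these relations, and using (3) in the other two cases, gives

$$\lim_{\kappa\to\infty}\sqrt\kappa\,\big(1-\zeta_{\rm cvx}(p)\big)=\begin{cases}4p, & p\le1/4,\\ \dfrac p{2-p-\sqrt{3-3p}}, & 1/4\le p\le2/3,\\ 2, & p\ge2/3.\end{cases}$$

A rate $\zeta$ costs $p/\log(1/\zeta)$ expected communications per unit of $\log(1/\epsilon)$, where $\epsilon$ is the mean-square accuracy. For large $\kappa$, the bound (2) at $p=p_c$ gives about $\sqrt\kappa/2$ communications and $\kappa/4$ gradients per unit. Algorithm 1 at $p=1/4$ needs about $\sqrt\kappa/4$ communications and $\sqrt\kappa$ gradients.

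The last result shows that Case 3 depends on the randomness of the schedule.

**Theorem 3.** *Under Assumption 1 and for even $n$, replace the coins by a fixed sequence with $\theta_{K-1}=1$ and $Z$ zeros. Then, for some $c(\kappa)>0$,*

$$\mathcal R_K\ge c(\kappa)\,(1-s)^{2K}\,(1-1/\kappa)^{-2Z}.$$

*Proof:* The communications split the iterations into rounds of lengths $M_1,\dots,M_N$, with $\sum_j(M_j-1)=Z$. Use the instance (16) on the tree of depth $N$. At depth $j-1$, take the first pair in (19) if $M_j=1$, and the second pair otherwise. Only one path from the root to a leaf has positive weights, and $\|\xi\|^2$ is bounded in terms of $\kappa$.

We claim that the word at depth $j$ on this path is unreached after round $j$. This is clear for $j=0$. Suppose that its parent $w$ is unreached when round $j$ starts. If $M_j=1$, the word is $w1$, and one iteration cannot reach both $w$ and $w1$. If $M_j\ge2$, the word is $w2$, and $(w,2)$ cannot enter $J_k$ before the communication that ends the round. The claim follows by induction.

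The leaf of the path is therefore unreached at time $K$. For $M\ge2$,

$$\gamma\ge\frac{1-s}{(1+s)^{M-1}}=(1-s)^M\chi^{-(M-1)} .$$

So the leaf has weight at least $(1-s)^{2K}\chi^{-2Z}$, and Lemma 2 applies. $\square$

Theorems 1 and 3 are consistent because the instance in Theorem 3 depends on the schedule.

## 4. Numerical illustration

Table 2 evaluates (2), (3) and (4) for $\kappa=100$, where $p_c\approx0.198$, $p_1=0.3025$ and $p_2\approx0.721$. The entries come from the formulas and involve no simulation.

**Table 2.** Mean-square rate per iteration for $\kappa=100$.

| $p$ | 0.05 | 0.1 | 0.2 | 0.5 | 0.75 | 1 |
|---|---|---|---|---|---|---|
| FlexATC bound (2) | 0.9975 | 0.9900 | 0.9608 | 0.9608 | 0.9608 | 0.9608 |
| Optimal, contractive | 0.9847 | 0.9723 | 0.9608 | 0.9608 | 0.9608 | 0.9608 |
| Optimal, convex | 0.9835 | 0.9669 | 0.9339 | 0.8409 | 0.8100 | 0.8100 |

## 5. Conclusion

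We determined the minimax mean-square rate of probabilistic local updates on complete networks with an even number of agents, for convex losses and for contractive updates. For contractive updates, the FlexATC threshold cannot be improved. For ill-conditioned convex problems, about one third of the communications can be skipped at random while keeping the optimal accelerated rate, which no fixed schedule can do.

The lower bounds hold on every network, but the hard instances have dimension exponential in $K$. The exact rate on sparse networks remains open, as does the best rate when the coins may be correlated.
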